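\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Br}{\operatorname{Br}}

\title{Sharp $L^p$ Bernstein Exponents for Shallow ReLU$^k$ Networks\\ on Bounded Euclidean Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Mao and Xu proved that localized shallow ReLU$^k$ networks with $h$-separated hidden parameters satisfy the classical Bernstein inequality in $L^2$. We determine what this inequality becomes in $L^p$, for all $1\le p\le\infty$, $d\ge2$ and $k\ge1$. For $1\le m\le k$, the best constant in $\|f\|_{W^{m,p}}\le C\|f\|_{L^p}$ is $h^{-m\gamma(p)+o(1)}$, where
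\[
\gamma(p)=1+\frac{(d-1)(\frac1p-\frac12)}{k+\frac12}\quad(p\le2),\qquad
\gamma(p)=\max\left\{\frac{\frac{d+2k+1}{2}-\frac dp}{k+1-\frac1p},\ \frac{k+\frac d2}{k+\frac dp}\right\}\quad(p\ge2).
\]
The three expressions come from three different configurations, and there is a second transition at $p=d^2/(d+k)$ whenever this number exceeds $2$. The upper bound for $2<p<\infty$ rests on an incidence estimate for well-spaced hyperplanes in arbitrary dimension.
\end{abstract}

\section{Introduction}

Bernstein inequalities measure the finest scale on which the elements of an approximation space can vary. For splines and kernel spaces this scale is the separation of the knots or centers, whichever $L^p$ norm is used. We study the same question for shallow networks with prescribed hidden parameters.

We work in the setting of Liu, Mao and Xu \cite{LMX}. Let $d\ge2$, let $k\ge1$ be an integer, and put $\sigma_k(y)=\max\{y,0\}^k$. Fix bounded domains $\Omega'\Subset\Omega\subset\R^d$ and a connected closed set $U\subset\Omega$ with $\Omega'\Subset U^\circ$. Fix also $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $\Omega'$ and $\inf_U\chi>0$. Let $\mathcal A_\chi$ consist of those $\theta=(w,b)\in\mathbb S^d$ whose hyperplane $\{w\cdot x+b=0\}$ meets $U$. For $\Theta=\{\theta_j\}_{j=1}^n\subset\mathcal A_\chi$, the space $\chi L_n^k(\Theta)$ consists of the functions
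\begin{equation}\label{eq:net}
f(x)=\chi(x)\sum_{j=1}^na_j\sigma_k(w_j\cdot x+b_j).
\end{equation}
The antipodal separation is $\underline h(\Theta)=\min_{i\ne j}\operatorname{dist}(\theta_i,\{\pm\theta_j\})$. The set $\Theta$ is antipodally quasi-uniform if its fill distance in $\mathcal A_\chi$ is $O(\underline h)$, and then $\underline h\eqsim n^{-1/d}$.

Define the Bernstein constant
\[
\mathsf B_{p,m}(h)=\sup\left\{\frac{\|f\|_{W^{m,p}(\R^d)}}{\|f\|_{L^p(\R^d)}}:\ 0\ne f\in\chi L_n^k(\Theta),\ \Theta\subset\mathcal A_\chi,\ \underline h(\Theta)\ge h\right\}.
\]
By \cite[Theorem~4.5]{LMX}, $\mathsf B_{2,m}(h)\lesssim h^{-m}$ for $m\le k$. The proof uses almost orthogonality of the high-frequency parts of the neurons. In other norms it also matters how the singular hyperplanes intersect. This raises two questions.
\begin{enumerate}
\item How much of the $L^2$ inequality survives in $L^p$?
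\item Which arrangements of hyperplanes are extremal?
\end{enumerate}
We answer both at the level of exponents.
\begin{enumerate}
\item \textbf{The exponent for every $p$.} We prove that $\mathsf B_{p,m}(h)=h^{-m\gamma(p)+o(1)}$ for $1\le p\le\infty$, with $\gamma$ as in the abstract.
\item \textbf{Three extremal configurations.} For $p<2$, the exponent is attained by a lattice of parameters with a quasi-periodic perturbation. For $2<p\le d^2/(d+k)$, it is attained by a lattice whose perturbations are correlated with the output weights. For larger $p$, it is attained by nearly concurrent hyperplanes. All three can be embedded in antipodally quasi-uniform sets.
\item \textbf{An incidence estimate for well-spaced hyperplanes.} We bound the $L^p$ norm of a sum of oscillating ridge functions of thickness $\delta\le h$. The bound is sharp up to $\delta^{-\eps}$ for all $\delta$ if $p\ge d+1$, and for $\delta\ge h^{1+d/3}$ if $2<p<d+1$.
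\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} collects the $L^2$ tools, and Section~\ref{sec:main} states the theorems. The incidence estimate is proved in Section~\ref{sec:ridge}, and the Bernstein exponents are derived in Section~\ref{sec:proof}.

\section{Related work}\label{sec:related}

\subsection{Bernstein inequalities}

For ReLU$^k$ networks, separation-dependent Bernstein inequalities are known on the sphere \cite{XLMX}, on bounded domains \cite{LMX}, and in Gaussian Sobolev spaces \cite{MSZ}. All three are Hilbert space results with the classical exponent.

For spherical and radial basis functions, the classical exponent holds in every $L^p$ \cite{MNPW,Ward}. Our upper bounds follow the scheme of Mhaskar, Narcowich, Prestin and Ward \cite{MNPW}, which combines coefficient stability with a high-frequency tail estimate. For ridge functions, both ingredients take a different form. He and Tian \cite{HT} found a Seeger--Sogge--Stein loss for $p\ne2$ in Sobolev embeddings of continuous ridge integrals. Their problem involves no separation parameter.

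\subsection{Incidence geometry and discrepancy}

Iosevich, Jorati and {\L}aba \cite{IJL} derived incidence bounds for homogeneous point sets and hypersurfaces from $L^2$ smoothing. Guth, Solomon and Wang \cite{GSW} treated well-spaced tubes in dimensions two and three, with no spacing condition on the points. We need an estimate of the second kind for hyperplanes in every dimension, valid for all subfamilies.

The proof uses the high--low method of \cite{GSW}, the broad--narrow decomposition of Bourgain and Guth \cite{BG}, and Wolff's localization argument \cite{Wolff}. The part that stays narrow at all scales needs a further argument. We count simplices with edges at several scales, an idea related to the cell counting of Solymosi and T\'oth \cite{ST}.

Two earlier results suggested the example for $p<2$. One is the small $L^1$ half-plane discrepancy of lattices, due to Beck and Chen \cite{BC}. The other is the existence of separated sets with discrete but rapidly growing spectrum, due to Kurasov and Sarnak \cite{KS}.

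\section{Preliminaries}\label{sec:prelim}

Implicit constants may depend on $d,k,p$, the localization data and fixed auxiliary functions. We write $\|\cdot\|_p$ for the norm of $L^p(\R^d)$.

\subsection{Localization and coefficient stability}

A translation and a dilation change $\underline h$ only by a bounded factor. We may therefore assume $[-r_0,r_0]^d\subset\Omega'\subset\Omega\subset[-1,1]^d$.

We use one result from \cite{LMX}. For dyadic $\lambda$, let $\Delta_\lambda$ be the smooth Littlewood--Paley multiplier supported in $\lambda/2\le|\xi|\le2\lambda$ that is used there. If $\underline h(\Theta)\ge h$, then every network \eqref{eq:net} satisfies
\begin{equation}\label{eq:stab}
\|\Delta_\lambda f\|_2\gtrsim\lambda^{-k-\frac12}\|a\|_2,\qquad\lambda\ge C/h.
\end{equation}
This is the diagonal dominance estimate in the proof of \cite[Theorem~4.3]{LMX}.

An error is \emph{negligible} at scale $\delta$ if it is $O_M(\delta^M\|a\|_1)$ for every $M$. We can write $\chi=\chi_1+\chi_2$, where $\widehat\chi_1$ is supported in $|\xi|\le\delta^{-1/2}$ and every Schwartz seminorm of $\chi_2$ is $O_M(\delta^M)$. Up to negligible errors, multiplication by $\chi$ therefore enlarges spectra by at most $\delta^{-1/2}$.

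\subsection{Parameter geometry in graph coordinates}

Write $x=(x',x_d)$, $I=[-1,1]^{d-1}$, $S=I\times\R$, and $cS=cI\times\R$ for $c>0$. A \emph{family} is a finite set of affine functions
\[
\ell_j(x)=x_d+v_j\cdot x'+b_j,\qquad v_j\in I,\quad b_j\in\R.
\]
It is \emph{$h$-separated}, where $h\le1$, if for $i\ne j$ either $|v_i-v_j|_\infty\ge h$ or $|\ell_i-\ell_j|\ge h$ on $S$. This implies that the points $(v_j,b_j)$ are $h$-separated in the maximum norm, and it holds if they are $dh$-separated. Comparing volumes in parameter space gives, for $x,y\in4S$,
\begin{equation}\label{eq:count}
\#\{j:|\ell_j(x)|\le h\}\lesssim h^{1-d},\qquad
\#\{j:|\ell_j(x)|,|\ell_j(y)|\le h\}\lesssim\frac{h^{2-d}}{|x'-y'|}.
\end{equation}
We use two changes of variables.
\begin{itemize}
\item[(R1)] Let $\tau=c+\alpha I\subset I$ with $\alpha\ge h$, and put $y=(x',(x_d+c\cdot x')/\alpha)$. The functions $\ell_j/\alpha$ with $v_j\in\tau$ form an $h/\alpha$-separated family in $y$, and $dx=\alpha\,dy$.
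\item[(R2)] Let $B=c+K^{-1}I\subset I$, and put $y=K(x'-c,x_d)$. This maps $B\times\R$ onto $S$, and the functions $K\ell_j$ form an $h$-separated family in $y$ with the same slopes.
\end{itemize}

\subsection{Ridge sums in $L^2$}

A \emph{profile} is a real Schwartz function $\psi$ on $\R$ with $\widehat\psi$ supported in $1\le|\xi|\le4$. A \emph{ridge sum} of thickness $\delta\le h$ over an $h$-separated family is a function
\begin{equation}\label{eq:F}
F=\sum_ja_j\psi(\ell_j/\delta).
\end{equation}
Throughout, $D=h/\delta$ and $R=1/D$.

Fix an even Schwartz function $\phi$ such that $\widehat\phi$ is nonincreasing in $|\xi|$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. Then $\zeta=\phi_{1/2}-\phi$ and $\psi_0=\sigma_k*\zeta$ are profiles, $\widehat\zeta\ge0$, and
\begin{equation}\label{eq:dyadic}
\sigma_k=\sigma_k*\phi_\delta+\sum_{\rho=\delta,\delta/2,\dots}\rho^k\psi_0(\cdot/\rho).
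\end{equation}
On $\R^d$, convolution with $\phi_\delta$ or $\zeta_\delta=\delta^{-1}\zeta(\cdot/\delta)$ is taken in $x_d$.

Fix a Schwartz function $\eta\ge0$ on $\R^{d-1}$, positive on $I$, with integral one and spectrum in the unit ball. By Poisson summation, the functions $\eta_u(x)=\eta((x'-u)/R)$, $u\in R\Z^{d-1}$, sum to one. Finally, set
\[
\omega(y)=(1+y^2)^{-1},\qquad P_\rho=\sum_j\omega(\ell_j/\rho).
\]

\begin{lemma}\label{lem:L2}
Consider an $h$-separated family with $N$ elements.
\begin{enumerate}
\item[(a)] For $u\in5I$, and for cubes $B\subset4I$ of side at least $R$,
\[
\int\eta_u|F|^2\lesssim\delta R^{d-1}\|a\|_2^2,\qquad\int_{B\times\R}|F|^2\lesssim\delta|B|\,\|a\|_2^2.
\]
\item[(b)] For $\rho\le h$, there is a function $P^\sharp_\rho$ with $P_\rho\le|P_\rho^\sharp|+C(\rho/h)P_h$ and $\int_{4S}|P_\rho^\sharp|^2\lesssim\rho N$.
\end{enumerate}
\end{lemma}

\begin{proof}
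(a) By Plancherel's theorem in $x_d$ and the support of $\widehat\eta$, the integral $\int\eta_u\psi(\ell_i/\delta)\psi(\ell_j/\delta)$ vanishes if $|v_i-v_j|>h$. For any $v$, separation gives
\begin{equation}\label{eq:leaf}
\sum_{j:\,|v_j-v|_\infty\le h}\omega(\ell_j(x)/h)\lesssim1+|x'|.
\end{equation}
Hence the weighted Gram matrix has absolute row sums $O(\delta R^{d-1})$. This proves the first bound. The second follows by summing over $u$.

(b) We have $|P_\rho*\phi_h|\lesssim(\rho/h)P_h$. Put
\[
P^\sharp_\rho=P_\rho-P_\rho*\phi_h=\sum_{\delta=h,h/2,\dots}P_\rho*\zeta_\delta.
\]
Each term is a ridge sum whose profile has Fourier transform $\pi(\rho/\delta)e^{-\rho|\xi|/\delta}\widehat\zeta(\xi)$. By (a), its $L^2(4S)$ norm is $O(\min\{1,\rho/\delta\}\sqrt{\delta N})$. These bounds sum to $O(\sqrt{\rho N})$.
\end{proof}

\section{Main results}\label{sec:main}

For $2\le p<\infty$, put $s=p/2-1$. The exponent in the abstract can then be written
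\begin{equation}\label{eq:gamma}
\gamma(p)=1+
\begin{cases}
\dfrac{(d-1)(1/p-1/2)}{k+1/2},&1\le p\le2,\\[1em]
\max\left\{\dfrac{(d-1)s}{kp+p-1},\ \dfrac{ds}{kp+d}\right\},&2\le p<\infty,\\[1em]
\dfrac d{2k},&p=\infty.
\end{cases}
\end{equation}
For $p>2$, the second entry of the maximum dominates exactly when $p\ge d^2/(d+k)$.

\begin{theorem}[Bernstein exponents]\label{thm:main}
Let $d\ge2$ and $1\le m\le k$ be integers, and let $1\le p\le\infty$. For every $\eps>0$ and all sufficiently small $h$,
\[
h^{-m\gamma(p)+\eps}\lesssim_\eps\mathsf B_{p,m}(h)\lesssim_\eps h^{-m\gamma(p)-\eps}.
\]
The upper bound holds with $\eps=0$ if $p\le2$ or $p=\infty$. The lower bound holds with $\eps=0$ if $2\le p<\infty$. The lower bounds are attained on antipodally quasi-uniform sets with $n\eqsim h^{-d}$.
\end{theorem}

For ReLU networks, for example, $\gamma(1)=(d+2)/3$ and $\gamma(\infty)=(d+2)/2$. In dimension three their exponent is
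\[
\frac{p+4}{3p}\ \text{ on }[1,2],\qquad\frac{3p-3}{2p-1}\ \text{ on }[2,\tfrac94],\qquad\frac{5p}{2p+6}\ \text{ on }[\tfrac94,\infty].
\]

The upper bound for $2<p<\infty$ is a consequence of the following estimate.

\begin{theorem}[Ridge sums over well-spaced hyperplanes]\label{thm:ridge}
Let $2<p<\infty$. Let $F$ be a ridge sum \eqref{eq:F} over an $h$-separated family of $N$ elements, with $|a_j|\le1$. Then
\[
\int_S|F|^p\lesssim_\eps\delta^{1-\eps}E(h,D)\,N^{p/2},\qquad
E(h,D)=1+\Big(\frac{h^{-s}}D\Big)^{d-1}+\Big(\frac{\Gamma h^{2-d}}{D^2}\Big)^s,
\]
where $\Gamma=1$ if $p\ge d+1$, and $\Gamma=\max\{1,hD^{3/d}\}$ otherwise.
\end{theorem}

\begin{remark}[Sharpness of the three terms]
The first term is attained by one ridge function. Section~\ref{sec:lowerbig} shows that the second is attained by concurrent hyperplanes, and the third, with $\Gamma=1$, by a lattice. We do not know whether $\Gamma$ can always be replaced by $1$. This does not affect Theorem~\ref{thm:main}, because $\Gamma=1$ at the critical thickness $h^{\gamma(p)}$.
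\end{remark}

\section{Ridge sums over well-spaced hyperplanes}\label{sec:ridge}

We first remove hyperplanes that concentrate near a point. For the remaining ones, a large value of $F$ arises either from transversal hyperplanes at some angular scale, or from a set of slopes that is low-dimensional at every scale. These two possibilities are estimated separately.

Fix an integer $T_0$ and let $K=\lceil\delta^{-1/T_0}\rceil$. In this section, implicit constants may depend on $T_0$. We write $X\lessapprox Y$ for $X\lesssim K^CY$, where $C$ depends only on $d$ and $p$. Since $T_0$ is arbitrary, it suffices to prove
\begin{equation}\label{eq:goal}
\int_S|F|^p\lessapprox\delta E(h,D)N^{p/2}.
\end{equation}

By Cauchy--Schwarz and \eqref{eq:count}, $|F|^2\lesssim Nh^{1-d}$ on $S$. Lemma~\ref{lem:L2} then gives
\[
\int_S|F|^p\lesssim\delta h^{-(d-1)s}N^{p/2}.
\]
This proves \eqref{eq:goal} if $D\le K^4$ or if $K$ is bounded. We may therefore take $K$ large. After decreasing $h$ by a factor at most $K$, we may also assume $h=K^{-T}$ with $T\le T_0$. We now keep $K$ and $h$ fixed and prove \eqref{eq:goal} for every $\delta\in[K^{-T_0},h]$.

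For $0\le t\le T$, partition $I$ into translates of $K^{-t}I$, assigning boundaries so that the partitions are nested. These are the \emph{cells} of level $t$ and size $\alpha=K^{-t}$. The \emph{children} of a cell are the cells of the next level that it contains. Put
\[
N_\tau=\#\{j:v_j\in\tau\},\qquad\Lambda_\tau=\big(N_\tau(\alpha/h)^{d-2}\big)^{1/2}.
\]

\subsection{Reduction to diffuse families}\label{sec:diffuse}

Call a subfamily \emph{diffuse} if, counting only its members,
\begin{equation}\label{eq:diffuse}
\#\{j:v_j\in\tau,\ |\ell_j(x)|\le h\}\lesssim K\Lambda_\tau\qquad\text{for all cells $\tau$ and all $x\in4S$}.
\end{equation}
The numbers $N$, $N_\tau$ and $\Lambda_\tau$ always refer to the full family. We claim that it suffices to prove \eqref{eq:goal} for sums over diffuse subfamilies with $D\ge K^3$.

For each cell $\tau$ with $N_\tau>0$, run the following procedure. As long as some $x\in4S$ satisfies $|\ell_j(x)|\le h$ for more than $\Lambda_\tau$ unassigned indices with $v_j\in\tau$, assign these indices to the center $x$. This produces at most $N_\tau/\Lambda_\tau$ centers. Over all cells, each index receives at most $T+1$ centers.

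Now divide the spatial cube $I$ into translates $B$ of $K^{-1}I$. Write $j\sim B$ if a center of $j$ lies in $5B\times\R$, where $5B$ is the concentric dilate. Each $j$ is related to $O(1)$ cubes. For $x\in4B\times\R$, (R1) and \eqref{eq:count} give
\[
\#\{j\not\sim B:v_j\in\tau,\ |\ell_j(x)|\le h\}\le\Lambda_\tau+\frac{N_\tau}{\Lambda_\tau}\,CK(\alpha/h)^{d-2}\lesssim K\Lambda_\tau.
\]
After (R2), the indices $j\not\sim B$ thus form a diffuse subfamily.

Let $M(\delta)$ be the best constant in $\int_S|F|^p\le M(\delta)N^{p/2}$, and let $M^*(\delta)$ be the best constant for diffuse subfamilies. On each $B\times\R$, split $F$ according to whether $j\sim B$, and apply (R2). Since $\sum_B\#\{j\sim B\}^{p/2}\lesssim N^{p/2}$, we obtain
\[
M(\delta)\lesssim K^{-d}M(K\delta)+M^*(K\delta),\qquad D>K^4.
\]
After at most $T_0$ iterations we reach the range $D\le K^4$.

It remains to check that $E(h,D/K)\lesssim K^{d-1}E(h,D)$. This is immediate if $2s\le d-1$. If $2s>d-1$, the third term of $E$ is at most $(h^{-s}/D)^{d-2}$, so it is dominated by the first two. The claim follows.

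From now on the subfamily is diffuse and $D\ge K^3$.

\subsection{The transversal estimate}

Put $q=\max\{2,d-1\}$ and $\kappa=q-2$. Children $\tau_1,\dots,\tau_q$ of $I$ are \emph{transversal} if
\[
|(v_1,1)\wedge\dots\wedge(v_q,1)|\ge K^{-q}\qquad\text{for all }v_i\in\tau_i.
\]
There is an integer $C_0=C_0(d)$ with two properties.
\begin{itemize}
\item[(G1)] Given an $l$-dimensional affine subspace, any set of more than $C_0K^l$ children contains one at distance at least $1/K$ from it.
\item[(G2)] Any set of more than $C_0K^\kappa$ children contains a transversal $q$-tuple.
\end{itemize}
Property (G1) is a volume count. For (G2), choose centers $c_1,\dots,c_q$ that maximize the wedge product. Let $H_i$ be the distance from $(c_i,1)$ to the span of the other vectors. By maximality, $(c,1)$ lies within $H_i$ of this span for every center $c$ in the set. A volume count then shows that all $KH_i$ are as large as we wish if $C_0$ is large. The matrix with columns $(c_i,1)$ has least singular value at least $q^{-1/2}\min_iH_i$. This value stays above $1/K$ when each $c_i$ moves within its cell, which proves (G2).

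\begin{lemma}\label{lem:broad}
Suppose an $h$-separated family has at most $N$ elements and satisfies $P_h\le Wh$ on $4S$. Let $\tau_1,\dots,\tau_q$ be transversal, and let $P_\delta^{(i)}$ be the part of $P_\delta$ with slopes in $\tau_i$. If $0\le G\le\min_iP_\delta^{(i)}$ and $\int G^2\le\delta N$, then
\[
\int_{3S}G^p\lessapprox\delta N(Wh)^{2s}D^{-\min\{2s,\,q-1\}}.
\]
\end{lemma}

\begin{proof}
If $q>p$, we use only $\lfloor p\rfloor$ of the cells, which leaves the stated exponent unchanged. So assume $q\le p$.

Let $A$ be a large constant. For $x\in3S$, let $\rho(x)$ be the least $\rho\in\{\delta,2\delta,4\delta,\dots\}$ with $P_\rho(x)\le AW\rho$. Then $\rho(x)\le h$. On the set $\{\rho(x)=\delta\}$ we have $G\lesssim W\delta$, so this set contributes $O((W\delta)^{p-2}\delta N)$.

Fix $\rho>\delta$ and tile space by cubes of side $\rho$. Let $Q$ be a cube containing a point $x$ with $\rho(x)=\rho$. Since $P_\rho(x)\ge P_{\rho/2}(x)>AW\rho/2$, we have $P_\rho\eqsim AW\rho$ on $Q$, with constants independent of $A$. For large $A$, Lemma~\ref{lem:L2}(b) gives $|P^\sharp_\rho|\ge W\rho$ on $Q$. The total volume of these cubes is therefore $O(N/(W^2\rho))$.

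For $v_{j_i}\in\tau_i$, use $\ell_{j_1},\dots,\ell_{j_q}$ as $q$ of the coordinates on $Q$. This gives
\[
\int_Q\prod_{i=1}^q\omega(\ell_{j_i}/\delta)\lessapprox\rho^{d-q}\prod_{i=1}^q\delta\,\omega(\ell_{j_i}(x)/\rho).
\]
Summing over the indices yields $\int_QG^q\lessapprox|Q|(W\delta)^q$. Also $G\lesssim W\rho$ on $Q$. The cubes of side $\rho$ thus contribute
\[
\lessapprox(W\rho)^{p-q}(W\delta)^q\frac N{W^2\rho}=NW^{p-2}\delta^q\rho^{p-q-1}.
\]
Sum over the $O(\log K)$ values of $\rho\in[\delta,h]$.
\end{proof}

\subsection{Counting flat trees}

A set $\mathcal J$ of indices is a \emph{tree} if its slopes lie in distinct cells of level $T$, and every cell has at most $C_0K^\kappa$ children occupied by these slopes. It is \emph{flat over} $u$ if
\begin{equation}\label{eq:flat}
|(v_i-v_j)\cdot u+b_i-b_j|\le K^3R\alpha
\end{equation}
whenever $i,j\in\mathcal J$ have slopes in a common cell of size $\alpha$. Put
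\[
\mathcal U=R\Z^{d-1}\cap2I,\qquad\bar s=\max\Big\{s,\frac{d\kappa}{d+\kappa}\Big\}.
\]

\begin{lemma}\label{lem:trees}
Let $r\ge1$. For each $u\in\mathcal U$, let $\mathcal J_u$ be a disjoint union of trees that are flat over $u$ and have at least $r$ elements each. Then
\[
R^{d-1}\sum_{u\in\mathcal U}\#\mathcal J_u\lessapprox N\max_{0\le l\le\kappa}D^{-l}Y_l,\qquad Y_l=\Big(\frac{h^{-l}N}{r^2}\Big)^{\bar s}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of scales.} Take one of the trees. Pigeonhole and prune it from level $T-1$ up to level $0$. This leaves a subtree $\mathcal J$ in which every occupied cell of level $t$ has the same number $\nu_t$ of occupied children. It retains a fraction $(C\log K)^{-T}\gtrapprox1$ of the elements. Write $r'=\#\mathcal J$.

Let $l_t\ge0$ be the least integer with $\nu_t\le C_0K^{l_t}$, and let $l=\max_tl_t\le\kappa$. For $1\le i\le l$, put $\alpha_i=K^{-t}$, where $t$ is the last level with $l_t\ge i$. Let $r_i$ be the number of elements of $\mathcal J$ in an occupied cell of size $\alpha_i$. Multiplying the branching numbers gives
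\begin{equation}\label{eq:branch}
r'\lesssim\prod_{i=1}^l\frac K{\alpha_i},\qquad r_i\gtrsim r'\alpha_i^l,\qquad r'\lesssim h^{-l}.
\end{equation}

\emph{Density of the tree.} Let $N_i(j)$ count the indices $j'$ of the family such that $v_{j'}$ lies in the same cell of size $\alpha_i$ as $v_j$ and $|b_{j'}-b_j|\le4d\alpha_i$. Because $K^3R\le1$, the last condition follows from \eqref{eq:flat} when $j,j'\in\mathcal J$. Separation gives $N_i(j)\lesssim(\alpha_i/h)^d$, so \eqref{eq:branch} implies
\[
\prod_{i=1}^l\frac{N_i(j)}{r_i}\lesssim\frac{h^{-dl}}{r'^{\,l}}\prod_{i=1}^l\alpha_i^{d-l}\lessapprox\Big(\frac{h^{-l}}{r'}\Big)^d.
\]
The mean of $N_i(j)/r_i$ over $j\in\mathcal J$ is at most $N/r'$. Hence the same product is $O((N/r')^l)$ for at least half of the $j\in\mathcal J$. Call these indices \emph{good for $u$}. Take the geometric mean of the two bounds, with weights $l/(d+l)$ and $d/(d+l)$. For good $j$ this gives
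\begin{equation}\label{eq:density}
\prod_{i=1}^l\frac{N_i(j)}{r_i}\lessapprox\Big(\frac{h^{-l}N}{r'^{\,2}}\Big)^{\frac{dl}{d+l}}\lessapprox Y_l.
\end{equation}
The last step uses $h^{-l}N/r'^{\,2}\gtrsim1$ and $r'\gtrapprox r$.

\emph{Double counting.} Given a good $j$, choose $j_1,\dots,j_l\in\mathcal J$ in turn. The cell of size $\alpha_i$ containing $v_j$ has more than $C_0K^{i-1}$ occupied children. By (G1), one of them is at distance at least $\alpha_i/K$ from the affine span of $v_j,v_{j_1},\dots,v_{j_{i-1}}$. Let $j_i$ be any element of $\mathcal J$ in that child.

This produces $\gtrapprox\prod_ir_i$ tuples. For each of them, the vectors $(v_{j_i}-v_j)/\alpha_i$ span an $l$-dimensional volume at least $K^{-l}$, and the pairs $(j_i,j)$ satisfy \eqref{eq:flat} with $\alpha=\alpha_i$.

Now fix $j$, $l$ and $\alpha_1,\dots,\alpha_l$, and let $u$ vary. There are at most $X=\prod_iN_i(j)$ possible tuples. By the volume condition, each satisfies the $l$ flatness inequalities for $\lessapprox R^{l+1-d}$ points $u\in\mathcal U$. By \eqref{eq:density}, each $u$ for which $j$ is good with these scales accounts for $\gtrapprox X/Y_l$ tuples. So there are $\lessapprox R^{l+1-d}Y_l$ such points $u$.

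Sum over $j$ and over the $O(1)$ choices of scales. Since the good indices form a fraction $\gtrapprox1$ of $\mathcal J_u$, the lemma follows.
\end{proof}

\subsection{Sums without large flat trees}

\begin{lemma}\label{lem:narrow}
Let $r\ge1$, and let
\[
G=\sum_{u\in\mathcal U}\eta_u\sum_ja_{j,u}\psi(\ell_j/\delta),\qquad|a_{j,u}|\le1,
\]
where $j$ runs over a diffuse subfamily. Suppose that, for each $u$, the set $\{j:a_{j,u}\ne0\}$ contains no tree of $r$ or more elements that is flat over $u$. Then
\[
\int_{\R^d}(|G|-K^dr)_+^p\lessapprox\delta E(h,D)N^{p/2}.
\]
\end{lemma}

\begin{proof}
Let $G_\tau$ be the part of $G$ with slopes in $\tau$. Jensen's inequality and Lemma~\ref{lem:L2} give $\|G_\tau\|_2^2\lesssim\delta N_\tau$. We describe one step for the cell $I$. For any other cell of level less than $T$, the same step is performed after (R1), which changes neither $x'$ nor $R$.

\emph{One step.} If $\tau$ is a child of $I$ with center $c$, then $\widehat G_\tau$ is supported where
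\[
1\le\delta|\xi_d|\le4,\qquad|\xi'-\xi_dc|\le C/(K\delta),
\]
because $1/R\le1/(K\delta)$. Let $\Pi_\tau$ be a Fourier multiplier equal to one on this set. We take it to be a fixed smooth compactly supported function of $(K\delta(\xi'-\xi_dc),\delta\xi_d)$ that vanishes for $\delta|\xi_d|\le1/2$. Then $\Pi_\tau G_\tau=G_\tau$. With $A=dT_0$, the decay of its kernel gives
\begin{equation}\label{eq:star}
|\Pi_\tau g(x)|\le g^*(x):=C_A\sup_y\Big(1+\frac{|x-y|}{K\delta}\Big)^{-A}|g(y)|.
\end{equation}

Tile $\R^d$ by cubes $Q$ of side $K\delta$. Let $\mathcal T(Q)$ consist of the $C_0K^\kappa$ children with the largest values of $\sup_Q|G_\tau|$. On $Q$, define
\[
V((g_\tau))=\sum_{\tau\in\mathcal T(Q)}\Pi_\tau g_\tau,\qquad
\Br G=\max_{\tau_1,\dots,\tau_q\text{ transversal}}\ \min_i\sup_Q|G_{\tau_i}|.
\]
By (G2), $|G|\le|V((G_\tau))|+K^d\Br G$.

The linear map $V$ has norm $O(1)$ from $\ell^2(L^2)$ to $L^2$. Indeed, majorize $1_Q$ by a rapidly decaying bump with spectrum in a ball of radius $1/(K\delta)$. Its products with the functions $\Pi_\tau g_\tau$ have boundedly overlapping spectra, so Plancherel's theorem and summation over $Q$ give the bound. From $\ell^2(L^\infty)$ to $L^\infty$, the norm of $V$ is $O(K^{\kappa/2})$. By interpolation, its norm from $\ell^2(L^p)$ to $L^p$ is $O(K^{\kappa s/p})$.

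\emph{Iteration.} Define functions $Z_\tau$ recursively. At level $T$, put $Z_\tau=|G_\tau|$. For any other cell, put $Z_\tau=\sum_{\tau'\in\mathcal T(Q)}Z_{\tau'}^*$ on $Q$, in the coordinates of $\tau$. Let
\[
e_\tau=\|(|G_\tau|-Z_\tau)_+\|_p,
\]
computed in the original coordinates. Split each $G_{\tau'}$ into a part bounded by $Z_{\tau'}$ and a part of norm $e_{\tau'}$. Apply \eqref{eq:star} to the first parts and the $L^p$ bound for $V$ to the second. This gives
\begin{equation}\label{eq:rec}
e_\tau\le CK^{\kappa s/p}\Big(\sum_{\tau'\text{ child of }\tau}e_{\tau'}^2\Big)^{1/2}+K^d\|\Br G_\tau\|_p.
\end{equation}

To bound the last term, apply Lemma~\ref{lem:broad} to each transversal tuple, after (R1). Its hypotheses hold up to powers of $K$:
\begin{itemize}
\item Condition \eqref{eq:diffuse} bounds the quantity $Wh$ of that lemma by $CK\Lambda_\tau$.
\item On $Q$, the number $\sup_Q|G_{\tau_i}|$ is at most $CK^2$ times the corresponding positive sum.
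\item The functions $G_{\tau_i}$ are band-limited, so the Plancherel--P\'olya inequality gives $\sum_Q|Q|\sup_Q|G_{\tau_i}|^2\lessapprox\|G_{\tau_i}\|_2^2$.
\end{itemize}
Outside $\frac52S$ we have $\sum_{u\in\mathcal U}\eta_u\lesssim_M(K|x'|)^{-M}$ for every $M$. By \eqref{eq:leaf} and $\delta\ge K^{-T_0}$, the region outside $3S$ can therefore be ignored. We obtain
\[
\|\Br G_\tau\|_p^p\lessapprox\delta N_\tau^{p/2}(\alpha/h)^{(d-2)s}D^{-\min\{2s,\,q-1\}}.
\]
Iterate \eqref{eq:rec}, using $e_\tau=0$ at level $T$. The level of size $\alpha$ acquires a factor $O(\alpha^{-\kappa s/p})$, and $\sum_\tau N_\tau=N$ on each level. Since $\kappa\le d-2\le q-1$,
\[
e_I^p\lessapprox\delta N^{p/2}h^{-(d-2)s}D^{-\min\{2s,\,d-2\}}\le\delta E(h,D)N^{p/2}.
\]

\emph{The bound $Z_I\le K^dr$.} Fix $x$ and put $y_I=x$. Unwind the recursion, choosing for each selected child $\tau'$ a point $y_{\tau'}$ that attains half of the supremum in \eqref{eq:star}. Then $Z_I(x)$ is at most a constant times a weighted sum of the values $|G_\tau(y_\tau)|$ over the selected cells of level $T$. There are at most $h^{1-d}$ such cells, the weights are at most one, and $|G_\tau|\lesssim1$ by \eqref{eq:leaf}.

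The term belonging to $\tau$ is $O(K^{-A})=O(h^d)$ unless both of the following hold.
\begin{itemize}
\item At each ancestor of $\tau$, of size $\alpha$ say, the chosen point moves by at most $K^2\delta/\alpha\le KR$ in the coordinates of that ancestor.
\item There is a pair $(j,u)$ with $v_j\in\tau$, $a_{j,u}\ne0$, $|\ell_j(y_\tau)|\le K\delta$ and $|y_\tau'-u|\le KR$.
\end{itemize}
Choose one pair $(j,u)$ for each cell with these properties. Then $|u-x'|\lesssim KR$, so only $O(K^{d-1})$ values of $u$ occur. The indices with a common $u$ form a tree.

This tree is flat over $u$. Indeed, suppose two of its indices $i,j$ have slopes in a cell $\tau$ of size $\alpha$. Each move below $\tau$ on the path to $j$ changes $\ell_j$ by $O(K^2\delta)$, and likewise for $i$. Hence $|\ell_i(y_\tau)|+|\ell_j(y_\tau)|\lesssim K^2\delta$ and $|y_\tau'-u|\lesssim KR$. The difference $\ell_i-\ell_j$ depends only on $x'$ and has gradient $O(\alpha)$. Its value at $u$ is therefore
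\[
O(K^2\delta+KR\alpha)=O(K^2R\alpha),
\]
which gives \eqref{eq:flat} for large $K$.

Each of these trees has fewer than $r$ elements. Thus $Z_I(x)\lesssim K^{d-1}r$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\begin{proof}
By Section~\ref{sec:diffuse}, we may assume that $F$ is a sum over a diffuse subfamily and $D\ge K^3$. Put $\widetilde F=F\sum_{u\in\mathcal U}\eta_u$. On $S$ we have $|F|\le2|\widetilde F|\lesssim h^{1-d}$. By Lemma~\ref{lem:L2}, the set where $|\widetilde F|\le4K^d$ contributes $\lessapprox\delta N$ to the integral. It remains to bound $\mu^p|\{|\widetilde F|>\mu\}|$ for $O(\log K)$ dyadic levels $\mu\ge4K^d$.

Let $r=\mu/(4K^d)$. For each $u$, let $\mathcal J_u$ be the union of a maximal disjoint collection of trees that are flat over $u$ and have at least $r$ elements. Write $\widetilde F=G+G'$, where $G'$ contains the terms $(j,u)$ with $j\in\mathcal J_u$. By maximality, Lemma~\ref{lem:narrow} applies to $G$, and
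\[
\mu^p|\{|G|>\mu/2\}|\lessapprox\delta E(h,D)N^{p/2}.
\]

Put $z=N^{-1}R^{d-1}\sum_u\#\mathcal J_u$, so that $z\lesssim1$. Lemma~\ref{lem:L2} gives $\|G'\|_2^2\lesssim\delta Nz\lesssim\delta Nz^{s/\bar s}$. By Chebyshev's inequality and Lemma~\ref{lem:trees},
\[
\mu^p|\{|G'|>\mu/2\}|\lesssim\mu^{2s}\delta Nz^{s/\bar s}\lessapprox\delta N^{p/2}\max_{0\le l\le\kappa}\big(h^{-1}D^{-1/\bar s}\big)^{ls}.
\]
If $\bar s=s$, the maximum is bounded by the first two terms of $E$. Otherwise $\kappa=d-3\ge1$ and
\[
s<\bar s=\frac{d(d-3)}{2d-3}<\frac{d-1}2,
\]
so $p<d+1$. The maximum then equals $\max\{1,(h^{3-d}D^{-2+3/d})^s\}$, which is at most $E(h,D)$. This proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Upper bounds}

Divide the parameters into $2d$ classes according to the position and sign of the largest coordinate of $w_j$ in absolute value. On $\mathcal A_\chi$ we have $|w|\eqsim1$. After a signed permutation of coordinates, the neurons of one class are $|w_j|_\infty^k\sigma_k(\ell_j)$, where the $\ell_j$ form a $ch$-separated family of size $O(h^{-d})$. For $\delta\le ch$, \eqref{eq:dyadic} gives
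\begin{equation}\label{eq:split}
f=\chi g_\delta+\sum_{\rho=\delta,\delta/2,\dots}\rho^k\chi F_\rho.
\end{equation}
Here $g_\delta$ has spectrum in $|\xi|\lesssim1/\delta$, and $F_\rho$ is a sum of $2d$ ridge sums of thickness $\rho$.

\begin{lemma}[Coefficient stability in $L^p$]\label{lem:coef}
For $1\le p\le\infty$,
\[
\|a\|_2\lesssim h^{-k-\frac12-(d-1)(\frac1p-\frac12)_+}\|f\|_p.
\]
\end{lemma}

\begin{proof}
For $p\ge2$ this follows from \eqref{eq:stab}. Let $p<2$ and $\|a\|_2=1$, and fix a small $\beta>0$. Let $F$ be one of the ridge sums above, of thickness $\rho\le c\beta h$. By Lemma~\ref{lem:L2}, the set
\[
Y=\{x\in S:|F(x)|>\beta^{-d/2}h^{1-d/2}\}
\]
has measure $O(\rho\beta^dh^{d-2})$.

We use the Hal\'asz--Montgomery duality argument. Let $g$ be supported in $Y$, and split it over cylinders $B\times\R$ with $B$ of side $\beta$. In the square below, estimate equal or adjacent cylinders by the dual form of Lemma~\ref{lem:L2}(a). For the other pairs, summing the second bound in \eqref{eq:count} over vertical shifts gives $\sum_j|\psi_0(\ell_j(x)/\rho)\psi_0(\ell_j(y)/\rho)|\lesssim\beta^{-1}h^{2-d}$. Hence
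\[
\sum_j|\langle g,\psi_0(\ell_j/\rho)\rangle|^2\lesssim\rho\beta^{d-1}\|g\|_2^2+\beta^{-1}h^{2-d}\|g\|_1^2\lesssim\rho\beta^{d-1}\|g\|_2^2.
\]
By duality, $\int_Y|F|^2\lesssim\beta^{d-1}\rho$.

Take a dyadic $\lambda\eqsim C/(\beta h)$ with $C$ large, and use \eqref{eq:split} with $\delta=c\beta h$. Up to a negligible error, only the $O(1)$ terms with $\rho\eqsim1/\lambda$ contribute to $\Delta_\lambda f$. Split each of their ridge sums into its parts off $Y$ and on $Y$. Up to the same error, $\Delta_\lambda f=\Delta_\lambda f_1+\Delta_\lambda f_2$, where
\[
\|f_1\|_2\lesssim h^{k+\frac12},\qquad\|f_1\|_\infty\lesssim_\beta h^{k+1-\frac d2},\qquad\|f_2\|_2\lesssim\beta^{\frac{d-1}2}\lambda^{-k-\frac12}.
\]
For a sufficiently small fixed $\beta$, \eqref{eq:stab} lets us absorb $f_2$ and the error. With $1/p+1/p'=1$, we obtain
\[
h^{2k+1}\lesssim\|\Delta_\lambda f\|_2^2\le2\langle\Delta_\lambda f,\Delta_\lambda f_1\rangle\lesssim\|f\|_p\|f_1\|_{p'}\lesssim h^{k+\frac12-(d-1)(\frac1p-\frac12)}\|f\|_p.\qedhere
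\]
\end{proof}

It now suffices to find $\delta$ such that
\begin{equation}\label{eq:tail}
\|f-\chi g_\delta\|_{W^{i,p}}\lesssim\delta^{-i}\|f\|_p,\qquad0\le i\le k.
\end{equation}
Indeed, \eqref{eq:tail} gives $\|\chi g_\delta\|_p\lesssim\|f\|_p$. The classical Bernstein inequality applies to $\chi g_\delta$ up to a negligible error, which Lemma~\ref{lem:coef} absorbs. Thus $\|f\|_{W^{m,p}}\lesssim\delta^{-m}\|f\|_p$. In verifying \eqref{eq:tail}, we use that a partial derivative of a ridge sum of thickness $\rho$ is $\rho^{-1}$ times another ridge sum, with no larger coefficients.

\paragraph{Case 1: $1\le p\le2$.}
By Lemma~\ref{lem:L2}, the left side of \eqref{eq:tail} is $O(\delta^{k+1/2-i}\|a\|_2)$. By Lemma~\ref{lem:coef}, we may take $\delta=ch^{\gamma(p)}$.

\paragraph{Case 2: $2<p<\infty$.}
Group the coefficients by dyadic size, placing those below $h^d\|a\|_2$ in a single group. There are $O(\log(1/h))$ groups. Theorem~\ref{thm:ridge} therefore gives, for each ridge sum of thickness $\rho$,
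\[
\int_S|F|^p\lesssim_{\eps'}\rho^{1-\eps'}E(h,h/\rho)\|a\|_2^p.
\]
Let $\delta_*=h^{\gamma(p)}$ and $D_*=h/\delta_*$. If $p<d+1$, then \eqref{eq:gamma} gives $\gamma(p)-1\le d/4$. So $\Gamma=1$ at $D_*$ for every $p$. Again by \eqref{eq:gamma},
\[
D_*^{kp+1}\ge h^{-s},\qquad D_*^{kp+d}\ge h^{-ds},\qquad D_*^{kp+p-1}\ge h^{-(d-1)s}.
\]
These inequalities bound the three terms of $E$ and give
\[
\delta_*^{kp+1}E(h,D_*)\le3h^{(k+1/2)p}.
\]
The function $E$ is nonincreasing in $D$. Summing over $\rho\le\delta=h^{\gamma(p)+\eps}$, with $\eps'$ small, and using Lemma~\ref{lem:coef}, we obtain \eqref{eq:tail}.

\paragraph{Case 3: $p=\infty$.}
For $i\le k$, the $i$th derivative of $\sigma_k-\sigma_k*\phi_\delta$ is $O(\delta^{k-i}\omega(\cdot/\delta))$. By Cauchy--Schwarz and \eqref{eq:count}, the left side of \eqref{eq:tail} is $O(\delta^{k-i}h^{-(d-1)/2}\|a\|_2)$. By Lemma~\ref{lem:coef}, we may take $\delta=h^{1+d/(2k)}$.

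\subsection{Lower bounds for $p>2$}\label{sec:lowerbig}

All our examples use neurons $\sigma_k(x_d+v\cdot x'+b)$ with $v\in I$, $|b|\le r_0$, and $h$-separated points $(v,b)$. Their normalized parameters lie in $\mathcal A_\chi$ and have antipodal separation $h'\gtrsim h$. The constant is harmless, since we may replace $h$ by a fixed multiple.

Any such set extends to an antipodally quasi-uniform one. First enlarge it to a maximal antipodally $h'$-separated subset of $\mathcal A_\chi$, with $h'\eqsim h$. Then, for each $\theta$ in this set, add a point of $\mathcal A_\chi$ at distance $h'/3$ from $-\theta$. Such a point exists because $\mathcal A_\chi$ is a union of great spheres of dimension $d-1\ge1$. The result has antipodal separation at least $h'/3$ and fill distance at most $4h'/3$.

\paragraph{Realizing a thin ridge sum on average.}
Let $2<p<\infty$. A ridge sum of thickness $\delta\ll h$ is not itself a separated network. We construct a random separated network that has it as its mean.

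Choose nodes $(\alpha_i,\beta_i)\in\R^2$ that are unisolvent for polynomials of degree at most $k$, with the $\alpha_i$ distinct positive integers. Generic rational nodes, translated and dilated, have this property. Let $\pi_i$ be their Lagrange basis, and put
\[
\mathcal C(x;\ell,t)=\sigma_k(\ell(x)-t\delta)-\sum_i\pi_i(0,t)\,\sigma_k(\ell(x)+\alpha_ihx_1-\beta_i\delta).
\]
Interpolating the polynomial $(\alpha,\beta)\mapsto(\ell(x)+\alpha hx_1-\beta\delta)^k$ shows that $\mathcal C$ vanishes when all arguments of $\sigma_k$ have the same sign. With $\varrho=\varrho(x)=h|x_1|+\delta$, it follows that
\begin{equation}\label{eq:cluster}
|\mathcal C(x;\ell,t)|\lesssim(1+|t|)^{2k+2}\varrho^k\,\omega(\ell(x)/\varrho).
\end{equation}

Put $H=(1+\max_i\alpha_i)h$ and $J=\lfloor1/H\rfloor$. Let $\ell_j$ run over all functions $x_d+v\cdot x'+b$ with $v\in H\{0,\dots,J-1\}^{d-1}$ and either
\[
b=0\quad\text{(concurrent case)}\qquad\text{or}\qquad b\in H\Z\cap[-r_0/2,r_0/2]\quad\text{(lattice case)}.
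\]
Let $\varsigma=\zeta^{(k+1)}/k!$. Draw independent variables $t_j$ with density $|\varsigma|/\|\varsigma\|_1$, and set
\[
f=\|\varsigma\|_1\,\chi\sum_j\operatorname{sgn}\varsigma(t_j)\,\mathcal C(\cdot;\ell_j,t_j).
\]
Below, $D$ will be comparable to a positive power of $1/h$. Since $\varsigma$ decays rapidly, $\max_j|t_j|\delta\le h/2$ with probability tending to one. On this event the parameters of $f$ are $h$-separated and satisfy $|b|\le r_0$.

The function $\varsigma$ annihilates polynomials, and $\varsigma*\sigma_k=\zeta$. Hence
\[
\E f=\delta^k\chi F,\qquad F=\sum_j\zeta(\ell_j/\delta).
\]
By symmetrization and Khintchine's inequality, independent centered variables satisfy $\|\sum X_j\|_{L^p(\mathbb P)}^2\lesssim\sum\|X_j\|_{L^p(\mathbb P)}^2$. Together with \eqref{eq:cluster}, this gives
\begin{equation}\label{eq:noise}
\E\|f-\E f\|_p^p\lesssim\int_{[-1,1]^d}\varrho^{kp}P_{\varrho}(x)^{p/2}\,dx.
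\end{equation}

Suppose that the right side of \eqref{eq:noise} is at most a sufficiently small multiple of $\|\E f\|_p^p$. By Markov's inequality, some admissible realization has $\|f-\E f\|_p\le c\|\E f\|_p$ with $c$ small. The spectrum of $F$ lies in $|\xi_d|\ge1/\delta$, so $(\E f)*\phi_{4\delta}$ is negligible. Therefore
\begin{equation}\label{eq:conclude}
\|f\|_p\lesssim\|f-f*\phi_{4\delta}\|_p\lesssim\delta^m\|\partial_d^mf\|_p.
\end{equation}
It remains to determine how small $\delta$ can be.

\paragraph{The concurrent case.}
Here $N\eqsim h^{1-d}$. Since $\zeta(0)>0$, we have $F\gtrsim N$ for $|x|\le c\delta$. Thus $\|\E f\|_p^p\gtrsim\delta^{kp+d}N^p$.

If $|x'|_\infty\ge R$, then $\varrho\le H|x'|_\infty$. Varying the slope in a coordinate where $|x_i|=|x'|_\infty$ moves $\ell_j(x)$ in steps of $H|x'|_\infty$. Hence $P_\varrho(x)\lesssim h^{2-d}$, and this region contributes $O(h^{kp-(d-2)p/2})$ to \eqref{eq:noise}.

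On the region $|x'|_\infty<R$, we have $\varrho\le2\delta$, $P_\varrho\le N$, and $\int P_\varrho\lesssim N\delta R^{d-1}\eqsim\delta^dN^2$. This region contributes $O(\delta^{kp+d}N^{p/2+1})$. Altogether,
\[
\frac{\E\|f-\E f\|_p^p}{\|\E f\|_p^p}\lesssim D^{kp+d}h^{ds}+N^{-s}.
\]
So \eqref{eq:conclude} holds with $D=ch^{-ds/(kp+d)}$.

\paragraph{The lattice case.}
By \eqref{eq:count}, the right side of \eqref{eq:noise} is $O(h^{kp-(d-1)p/2})$. On the cube $|x|_\infty\le r_0/(4d)$, the sum over $b$ extends to $H\Z$ with negligible error. Up to this error, Poisson summation gives
\[
F(x)=\frac\delta H\sum_{l\in\Z}\widehat\zeta\Big(\frac{2\pi l\delta}H\Big)e^{2\pi\mathrm ilx_d/H}\prod_{i=1}^{d-1}\sum_{\nu=0}^{J-1}e^{2\pi\mathrm i\nu lx_i}.
\]
Since $p\ge2$, the mean of $|F|^p$ over a period in $x_d$ dominates the sum of the $p$th powers of the moduli of its Fourier coefficients. There are $\gtrsim D$ integers $l\eqsim D$ with $\widehat\zeta(2\pi l\delta/H)\ge1/2$. For these $l$, the $p$th power of the modulus of each inner sum has integral $\gtrsim J^{p-1}$ in $x_i$. Thus
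\[
\|\E f\|_p^p\gtrsim\delta^{kp}D^{1-p}h^{-(d-1)(p-1)},\qquad
\frac{\E\|f-\E f\|_p^p}{\|\E f\|_p^p}\lesssim D^{kp+p-1}h^{(d-1)s}.
\]
So \eqref{eq:conclude} holds with $D=ch^{-(d-1)s/(kp+p-1)}$. The two cases together give $\mathsf B_{p,m}(h)\gtrsim h^{-m\gamma(p)}$.

\paragraph{The endpoint $p=\infty$.}
By the upper bound, every network has Lipschitz constant $O(h^{-\gamma(\infty)}\|f\|_\infty)$. Hence $\|f\|_p\gtrsim h^{d\gamma(\infty)/p}\|f\|_\infty$, and
\[
\mathsf B_{\infty,m}(h)\gtrsim_ph^{d\gamma(\infty)/p}\,\mathsf B_{p,m}(h).
\]
Taking $p$ large in terms of $\eps$ gives the claim.

\subsection{Lower bounds for $p\le2$}

Consider the spline
\[
\Phi(y)=\sum_{i=0}^{k+d}(-1)^i\binom{k+d}i\sigma_k(y-ih).
\]
It is supported in $[0,(k+d)h]$, and
\begin{equation}\label{eq:spline}
|\widehat\Phi(\xi)|=k!\,|\xi|^{-k-1}|1-e^{-\mathrm ih\xi}|^{k+d}\lesssim h^{k+1}\min\{|h\xi|^{d-1},|h\xi|^{-k-1}\}.
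\end{equation}
For $p=2$, the function $\chi(x)\Phi(x_d)$ gives the lower bound $h^{-m}$ by scaling.

Let $p<2$ and $\delta=h^{\gamma(p)}$. We perturb a lattice so that the network is concentrated on a small set at scales somewhat above $\delta$, but is spread out at scale $\delta$. Put $H=(k+d+2)h$ and $J=\lfloor r_0/(2H)\rfloor$. For $j=(j',j_d)\in\Z^d$, define
\[
c_j=\prod_{i=1}^d\Big(1-\frac{|j_i|}J\Big)_+,\qquad
\ell_j=x_d+Hj'\cdot x'+Hj_d,\qquad
t_j=\sum_{\nu=1}^L\cos(\vartheta_\nu\cdot j+\varphi_\nu).
\]
Here $L=\lceil C_1\log(1/h)\rceil$ with $C_1$ large, and the $(\vartheta_\nu,\varphi_\nu)$ are independent and uniform in $[0,2\pi]^{d+1}$. Set
\[
g=\sum_jc_j\Phi(\ell_j+\delta t_j),\qquad f=\chi g.
\]
For small $h$ we have $L\delta\le h/2$, so every realization is admissible.

\paragraph{The norm of $f$.}
Let $\rho=L\delta$. By \eqref{eq:dyadic} and Lemma~\ref{lem:L2},
\[
\|g-g*\phi_\rho\|_{L^2(S)}\lesssim\rho^{k+1/2}h^{-d/2}.
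\]
The remaining part is
\[
g*\phi_\rho(x)=\frac1{2\pi}\int\widehat\phi(\rho\xi)\widehat\Phi(\xi)\sum_jc_je^{\mathrm i\xi\ell_j(x)}e^{\mathrm i\xi\delta t_j}\,d\xi.
\]
Expand the last exponential as $\sum_l(\mathrm i\rho\xi)^l(t_j/L)^l/l!$, and note that $|\rho\xi|\le2$. Each $(t_j/L)^l$ is a combination of characters $e^{\mathrm iz\cdot j}$ whose coefficients have total modulus at most one.

Let $\mathcal F$ be the Fej\'er kernel of order $J$. It is nonnegative, has mean one, and is bounded by $J$. Minkowski's inequality gives
\[
\|g*\phi_\rho\|_{L^p([-1,1]^d)}\lesssim\sup_z\int|\widehat\Phi(\xi)|\,\mathcal F(H\xi+z_d)\prod_{i<d}\|\mathcal F(H\xi\,\cdot+z_i)\|_{L^p[-1,1]}\,d\xi.
\]
Each norm in the product is $O(J^{1-1/p}\max\{1,|H\xi|^{-1}\})$. Using \eqref{eq:spline} and summing over the periods of $\mathcal F$, we bound the integral by a constant times
\[
h^{k-(d-1)(1-1/p)}=\delta^{k+1/2}h^{-d/2}.
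\]
Thus every realization satisfies
\begin{equation}\label{eq:small}
\|f\|_p\lesssim L^{k+1/2}\delta^{k+1/2}h^{-d/2}.
\end{equation}

\paragraph{The component at scale $\delta$.}
We have $g*\zeta_\delta=\delta^kG$, where
\[
G=\sum_jX_j,\qquad X_j=c_j\Psi(\ell_j/\delta+t_j),\qquad\Psi(y)=\sum_{i=0}^{k+d}(-1)^i\binom{k+d}i\psi_0(y-iD).
\]
The function $\widehat\Psi$ is uniformly bounded and supported in $1\le|\xi|\le4$.

Take two or four indices $j^{(i)}$, one of which differs from all the others, and numbers $\xi_i$ with $1\le|\xi_i|\le4$. Averaging first over the phases $\varphi_\nu$ gives
\[
\E\exp\Big(\mathrm i\sum_i\xi_it_{j^{(i)}}\Big)=\big(\E J_0(|Z|)\big)^L,\qquad Z=\sum_i\xi_ie^{\mathrm i\vartheta_1\cdot j^{(i)}},
\]
where $J_0$ is the Bessel function. We have $\E|Z|^2\ge1$ and $|Z|\le16$, so the probability that $|Z|\ge1/2$ is bounded below. Since $|J_0|\le1$ everywhere and $\max_{[1/2,16]}|J_0|<1$, it follows that $|\E J_0(|Z|)|\le1-c$.

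For large $C_1$, Fourier inversion now gives $\E\prod_iX_{j^{(i)}}(x)=O(h^{5d})$ for all such indices, uniformly in $x$. With $V=\sum_jX_j^2$, we conclude that
\[
\E G^2=\E V+O(h^d),\qquad\E G^4\le3\E V^2+O(h^d).
\]

Let $Q=[-r_0/2,r_0/2]^d$ and $n_0=\delta h^{-d}$. Since $\gamma(p)<d$, we have $n_0\ge1$. The indices with $|j|_\infty\le J/(4d)$ give $\int_QV\gtrsim n_0$. Lemma~\ref{lem:L2}(b) and \eqref{eq:count}, applied to all the neurons of $g$, give $\int_QV^2\lesssim n_0+n_0^2\lesssim n_0^2$.

On the product of $Q$ with the probability space, $G$ therefore has $L^2$ norm $\gtrsim n_0^{1/2}$ and $L^4$ norm $\lesssim n_0^{1/2}$. By H\"older's inequality its $L^p$ norm is $\gtrsim n_0^{1/2}$. Some realization thus has $\|G\|_{L^p(Q)}\gtrsim n_0^{1/2}$.

Since $f=g$ on $[-r_0,r_0]^d$, the difference $(f-g)*\zeta_\delta$ is negligible on $Q$. For this realization,
\[
\delta^{k+1/2}h^{-d/2}\lesssim\|f*\zeta_\delta\|_p\lesssim\delta^m\|\partial_d^mf\|_p.
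\]
Comparing with \eqref{eq:small} gives
\[
\mathsf B_{p,m}(h)\gtrsim h^{-m\gamma(p)}\big(\log(1/h)\big)^{-k-1/2}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
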